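\documentclass{article}
\usepackage[a4paper, scale=0.74, centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Phase Transition for the Variational Gaussian Approximation\\ to Poisson Data under Mesh Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

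\begin{document}
\maketitle

\begin{abstract}
The variational Gaussian approximation is a standard substitute for the posterior in log-linear Poisson models. We determine its error under mesh refinement when the log-intensity has a logarithmically correlated prior, such as the $H^1$-prior in two dimensions. For that prior, with regularization parameter $\alpha$ and mesh size $h$, the smallest Kullback-Leibler divergence attained by a Gaussian stays bounded if and only if $\alpha\ge 1/(4\pi)$. It grows like $\ln\ln(1/h)$ for $1/(8\pi)<\alpha<1/(4\pi)$ and like $(\ln(1/h))^{1/3}$ for $\alpha\le 1/(8\pi)$, and we find the exact constants. For every $\alpha>1/(8\pi)$ the approximation has a continuum limit, which is characterized by a renormalized optimality system. In the intermediate range this limit is singular with respect to the posterior, the variance at the observed events is too small by the factor $8\pi\alpha-1$, and the acceptance rate of the associated independence sampler tends to zero. Further, maximizing the evidence lower bound cannot select a value of $\alpha$ below $1/(4\pi)$ in the limit, for any nonempty set of distinct events. The results hold in every dimension and use only the logarithmic behavior of the covariance.
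\end{abstract}

\section{Introduction}

This paper addresses the accuracy of the variational Gaussian approximation (VGA) for Poisson data as the discretization is refined. The VGA replaces a posterior $p$ by the Gaussian $q$ that minimizes $\KL(q\|p)$. For the log-linear Poisson model with a Gaussian prior, Arridge, Ito, Jin and Zhang \cite{AIJZ} proved that this Gaussian exists and is unique, gave an algorithm for it, and used the evidence lower bound (ELBO) to choose the regularization parameter. They left open how close it is to the posterior, how it behaves as a regularization method, and how well it serves as a proposal for sampling.

In an inverse problem the unknown is a function and the mesh is chosen by the user. One therefore wants answers that survive mesh refinement \cite{LS,Stuart}. If the prior variance of the log-intensity stays bounded, then so does the divergence, cf.\ Remark \ref{rmk:smooth}. The borderline case is a logarithmically correlated log-intensity. It includes the most basic smoothness prior for images, the $H^1$-prior or first-order autoregression \cite{BM},
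\begin{equation}\label{eq:H1}
 p(\bx)\propto \exp\Big(-\frac{\alpha}{2}\sum_{i\sim j}(x_i-x_j)^2\Big),
\end{equation}
where the sum runs over the edges of a square grid of size $h$. For this prior and $N\geq1$ observed events, we prove that, as $h\to0$,
\begin{equation}\label{eq:intro}
\min_{q\ \text{Gaussian}}\KL(q\|p)=
\begin{cases}
O(1), & \alpha\ge\frac1{4\pi},\\[3pt]
N\dfrac{(1-4\pi\alpha)^2}{2(8\pi\alpha-1)}\ln\ln\frac1h+O(1), & \frac1{8\pi}<\alpha<\frac1{4\pi},\\[9pt]
(\frac38N+o(1))\big(\pi^2\ln\frac1h\big)^{1/3}, & \alpha=\frac1{8\pi},\\[5pt]
(\frac38N+o(1))\big(\frac{\pi}{2\alpha}\ln\frac1h\big)^{1/3}, & \alpha<\frac1{8\pi}.
\end{cases}
\end{equation}
For every $\alpha>1/(8\pi)$ the posterior has a uniformly bounded density with respect to an explicit Gaussian. Thus the transition at $1/(4\pi)$ is produced by the variational principle, and it occurs although the posterior is log-concave and the covariance of $q$ is unrestricted.

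The contributions are the following. First, we prove \eqref{eq:intro} in any dimension, for any forward operator and discretization that make the log-intensity logarithmically correlated (Theorem \ref{thm:gap}). The proof reduces the optimization over all means and covariances, up to a bounded error, to a solvable differential equation for the variance as a function of scale. Second, we show that the VGA has a continuum limit in the first two regimes. In the first it is equivalent to the posterior, and in the second it is singular (Theorem \ref{thm:limit}). Third, we compute the resulting error in the pixel variances (Theorem \ref{thm:var}) and decide when the VGA is a mesh-independent proposal (Corollary \ref{cor:mh}). Last, we show that the parameter selected by the ELBO obeys a bound which does not depend on the data (Theorem \ref{thm:hyper}).

We now place these results among earlier works. Error bounds for Gaussian approximations are available when the posterior concentrates. See \cite{HOW,KR} for the VGA, and \cite{KS,KK} for Laplace's method in high dimensions and in inverse problems. Here the data are fixed and the posterior does not concentrate. In function space, Pinski, Simpson, Stuart and Weber \cite{PSSW} proved that a best Gaussian exists, provided that some Gaussian has finite divergence. Formula \eqref{eq:intro} shows exactly when the mesh-uniform form of this hypothesis holds, and Theorem \ref{thm:limit} constructs the limit beyond that range. Continuum limits of exact posteriors are studied, e.g., in \cite{Waa,Kat}. Biased hyperparameters are a known effect of factorized or otherwise restricted approximations \cite{TS,HPH}. To our knowledge, the transition for the full Gaussian family and the rates in \eqref{eq:intro} are new.

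Several tools are borrowed. The dual functional in Section \ref{ssec:dual} is that of Khan et al.\ \cite{KAFS}. The cancellation of the divergent prior variance is the normal ordering used in Gaussian variational arguments in field theory \cite{Coleman}. The prior intensity is a discretized Gaussian multiplicative chaos \cite{Kahane,RV}, and for \eqref{eq:H1} the posterior is a Liouville measure with insertions at the events. The comparison with a radial Brownian motion, and its use to bound the mass near an insertion, come from that theory \cite{DKRV}. Lemma \ref{lem:mono} adapts the IMS localization formula \cite{CFKS}.

Section \ref{sec:setting} describes the model, and Section \ref{sec:gap} determines the divergence. Section \ref{sec:limit} treats the continuum limit and the uncertainty estimates, and Section \ref{sec:hyper} the hyperparameter. An appendix covers the model with an unknown intercept.

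\section{Notation and problem setting}\label{sec:setting}

Let $\Omega=(0,1)^d$ be divided into $n=h^{-d}$ cubic pixels of side $h$. We identify a vector in $\mathbb{R}^n$ with a piecewise constant function on $\Omega$, and an $n\times n$ matrix with a piecewise constant kernel. Integrals of functions on $\Omega$ are taken with respect to Lebesgue measure. For positive definite $m\times m$ matrices we write
\[
 \mathsf{d}(\bC,\bC')=\tr(\bC'^{-1}\bC)-\ln\det(\bC'^{-1}\bC)-m\ge0 .
\]
A bound on $\mathsf d(\bC,\bC')$ confines the eigenvalues of $\bC'^{-1}\bC$ to a compact subset of $(0,\infty)$ that does not depend on $m$. The operator and Hilbert-Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$, and $[\cdot,\cdot]$ is the commutator.

The unknown $\bx\in\mathbb{R}^m$ has the prior $\mathcal N(\mathbf 0,\bC_0)$, where $\bC_0=\theta\bar\bC_0$ is positive definite and $\theta>0$. The forward matrix is $\bA\in\mathbb{R}^{n\times m}$, and $m$, $\bA$, $\bar\bC_0$ depend on $h$. With $u=\bA\bx$ and $K=\bA\bC_0\bA^t$, the counts are conditionally independent and
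\begin{equation}\label{eq:model}
 y_i\sim\mathrm{Pois}\big(b\,h^d e^{u_i-K_{ii}/2}\big),\qquad i=1,\dots,n .
\end{equation}
This is the model of \cite{AIJZ} with an offset, which plays the role of the prior mean. It makes the expected total count equal to $b>0$ on every mesh. Appendix \ref{app:intercept} treats the case where the offset is estimated instead. The data are $N\ge1$ distinct points $z_1,\dots,z_N\in\Omega$, independent of $h$, and $y_i$ is the number of them in pixel $i$.

\begin{assumption}\label{ass}
The kernel $G_h=\bA\bar\bC_0\bA^t$ satisfies $|G_h(s,s')+\ln(|s-s'|+h)|\le c_0$ for all $s,s'\in\Omega$. As $h\to0$, it converges to a kernel $G_0$, uniformly on $\{|s-s'|\ge\epsilon\}$ for each $\epsilon>0$.
\end{assumption}

The convergence is needed only in Theorem \ref{thm:limit} and Corollary \ref{cor:mh}. The main example is \eqref{eq:H1}, with zero boundary values on a square that contains $\overline\Omega$ in its interior, and with $\bA$ the restriction to $\Omega$. The standard asymptotics of the lattice Green's function \cite[Chapter 4]{LL}, \cite[Lecture 1]{Biskup} give Assumption \ref{ass} with
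\begin{equation}\label{eq:theta-alpha}
 d=2,\qquad \theta=\frac1{2\pi\alpha}.
\end{equation}
The range $\theta<2d$ is the one in which the multiplicative chaos, and hence the continuum model, is nondegenerate \cite{Kahane,RV}.

Throughout, $h$ is sufficiently small. The generic constant $c>0$, and the constants in $O(\cdot)$ and $\asymp$, may depend on $d,\theta,b,c_0$ and the data. They do not depend on $h$ or on the point of $\Omega$.

Next we absorb the linear part of the log-likelihood into the prior. Let $\gamma_h=\mathcal N(\bC_0\bA^t\by,\bC_0)$, write $\E$ and $\mathbb P$ for expectation and probability under $\gamma_h$, and set
\[
 u^\star=\sum_{j=1}^NK(\cdot,z_j),\qquad \phi=u-u^\star,\qquad w=be^{u^\star},\qquad
 M(\phi)=\int w(s)e^{\phi(s)-K(s,s)/2}\dd s .
\]
Under $\gamma_h$ the field $\phi$ is centered with covariance $K$. Completing the square, we find for the posterior $p_h$, the evidence $Z_h$ and the ELBO $F$ that
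\begin{equation}\label{eq:post}
 p_h=\frac{e^{-M}\gamma_h}{\E e^{-M}},\qquad \ln Z_h=L_h+\ln\E e^{-M},\qquad F(q)=L_h-\cE(q),
\end{equation}
where
\[
 L_h=N\ln(bh^d)+\sum_{j<k}K(z_j,z_k),\qquad \cE(q)=\KL(q\|\gamma_h)+\E_qM\ge0 .
\]
The VGA $q_h$ minimizes $\cE$ over all Gaussians, and its error is
\begin{equation}\label{eq:gap}
 \Delta_h:=\KL(q_h\|p_h)=\ln Z_h-F(q_h)=\cE(q_h)+\ln\E e^{-M}.
\end{equation}

\begin{remark}\label{rmk:smooth}
For any covariance, $\Delta_h\le\cE(\gamma_h)=\int w$. Hence $\Delta_h$ is bounded whenever $K$ is bounded uniformly in $h$, as it is for smoother priors or sufficiently smoothing forward operators.
\end{remark}

\section{The divergence under mesh refinement}\label{sec:gap}

In this section we evaluate the two terms on the right of \eqref{eq:gap}. We use the notation
\begin{equation}\label{eq:Gamma}
 \kappa=\frac{2d}\theta-1,\qquad
 \Gamma(T)=\begin{cases}
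 0,&\theta\le d,\\[2pt]
 \dfrac{(\theta-d)^2}{2\theta(2d-\theta)}\ln T,& d<\theta<2d,\\[8pt]
 \frac38(\pi^2\theta T/4)^{1/3},&\theta=2d,\\[3pt]
 \frac38(\pi^2\theta T)^{1/3},&\theta>2d.
 \end{cases}
\end{equation}
The four cases correspond to $\kappa\ge1$, $0<\kappa<1$, $\kappa=0$ and $\kappa<0$.

\subsection{The dual functional}\label{ssec:dual}

Let $k_s=K(s,\cdot)$. For a function $\sigma$ on $\Omega$, put $U_\sigma(s)=\int k_s\sigma$ and $\|\sigma\|_K^2=\int\sigma U_\sigma$, and let $\bm\sigma$ be the vector of its integrals over the pixels. For $\lambda\ge0$, let $K_\lambda$ be the positive semidefinite operator with kernel $K$ on $L^2(\lambda\dd s)$. The inner product and norm of this space carry the subscript $\lambda$. Define
\[
 R_\lambda(s,s')=\big(k_s,(I+K_\lambda)^{-1}k_{s'}\big)_\lambda,\qquad R_\lambda(s)=R_\lambda(s,s)\in[0,\|k_s\|_\lambda^2],
\]
and
\[
 \bC_\lambda=(\bC_0^{-1}+\bA^t\mathrm{diag}(\bm\lambda)\bA)^{-1},\qquad
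 q[\sigma,\lambda]=\mathcal N\big(\bC_0\bA^t(\by-\bm\sigma),\bC_\lambda\big).
\]
The functions $\sigma$ and $\lambda$ need not be piecewise constant. By the Woodbury formula, under $q[\sigma,\lambda]$ the field $\phi$ has mean $-U_\sigma$ and covariance $K-R_\lambda$. The operator $K_\lambda$ and the matrix $\bC_0^{1/2}\bA^t\mathrm{diag}(\bm\lambda)\bA\bC_0^{1/2}$ have the same nonzero eigenvalues, and $\int\lambda R_{\xi\lambda}=\tr[\xi K_\lambda^2(I+\xi K_\lambda)^{-1}]$ for $\xi\geq0$. Hence
\begin{equation}\label{eq:H}
 H(\lambda):=\tfrac12\mathsf d(\bC_\lambda,\bC_0)
 =\tfrac12\tr\big[\ln(I+K_\lambda)-K_\lambda(I+K_\lambda)^{-1}\big]
 =\frac12\int_0^1\!\!\int\lambda(R_\lambda-R_{\xi\lambda})\dd s\dd\xi .
\end{equation}
The dual functional is
\[
 J(\lambda)=H(\lambda)-\tfrac12\|\lambda\|_K^2+\int\lambda\Big(1+\ln\frac w\lambda-\tfrac12R_\lambda\Big).
\]

\begin{lemma}\label{lem:dual}
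Let $q=q[\sigma,\lambda']$ and $\tilde\lambda=w\exp(-U_\sigma-\frac12R_{\lambda'})$. For every bounded $\lambda\ge0$,
\begin{align}
 \cE(q)&=H(\lambda')+\tfrac12\|\sigma\|_K^2+\int\tilde\lambda \label{eq:primal}\\
 &=J(\lambda)+\int\Big(\lambda\ln\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Big)+\tfrac12\|\sigma-\lambda\|_K^2+\tfrac12\mathsf d(\bC_{\lambda'},\bC_\lambda).\label{eq:dual}
\end{align}
The last three terms in \eqref{eq:dual} are nonnegative.
\end{lemma}
\begin{proof}
The first two terms in \eqref{eq:primal} are $\KL(q\|\gamma_h)$, and the third is $\E_qM$. For \eqref{eq:dual}, insert the definition of $\tilde\lambda$ into the logarithm, expand the square, and use the identity
$\mathsf d(\bC_{\lambda'},\bC_0)=\mathsf d(\bC_{\lambda'},\bC_\lambda)+\mathsf d(\bC_\lambda,\bC_0)+\int\lambda(R_{\lambda'}-R_\lambda)$.
\end{proof}

By \cite[Theorem 3.2 and Corollary 3.1]{AIJZ}, whose proofs are unaffected by the offset, the VGA is unique and is characterized by its first-order conditions. In our notation these read
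\begin{equation}\label{eq:opt}
 q_h=q[\lambda_h,\lambda_h],\qquad \lambda_h=w\exp\big(-U_{\lambda_h}-\tfrac12R_{\lambda_h}\big).
\end{equation}
Here $\lambda_h$ is the expected intensity under $q_h$. The divergent variance $K(s,s)$ does not appear in \eqref{eq:opt}. Lemma \ref{lem:dual} gives $J(\lambda)\le\cE(q_h)=J(\lambda_h)$ for all $\lambda$.

\subsection{Reduction to one dimension}

Fix $\rho_0>0$ such that the balls $B(z_j,2\rho_0)$ are disjoint and lie in $\Omega$, and let $B_j=B(z_j,\rho_0)$. We measure closeness to the data by the depth
\[
 t(s)=\min\Big\{T,\ \ln^+\frac{\rho_0}{\min_j|s-z_j|}\Big\},\qquad T=\Big\lfloor\ln\frac{\rho_0}h\Big\rfloor,\qquad \bar t=2+t .
\]
The function $\rho=\rho_0e^{-t}$ is $1$-Lipschitz. By Assumption \ref{ass},
\begin{equation}\label{eq:w}
 \ln w=\theta t+O(1),\qquad K(s,s)=\theta T+O(1).
\end{equation}
We partition $\Omega$ into the outer region $S_*=\Omega\setminus\bigcup_jB_j$ and the shells $S_{j,k}=B_j\cap\{k\le t<k+1\}$, $0\le k\le T$. A shell has volume $|S_{j,k}|\asymp e^{-dk}$. Let $W(s,s')=\theta\min\{t(s),t(s')\}$ if $s$ and $s'$ lie in the same ball $B_j$, and $W(s,s')=0$ otherwise. This is the covariance of $N$ independent Brownian motions indexed by depth.

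\begin{lemma}\label{lem:kernel}
The difference $E=K-W$ satisfies $-c\le E(s,s')\le c+\theta\ln(1+\rho(s')/|s-s'|)$. Consequently $\int_SE(s,s')^2\dd s'\le c|S|$ for every $s\in\Omega$ and every set $S$ of the partition.
\end{lemma}
\begin{proof}
If $s,s'\in B_j$, then $W=\theta\ln(\rho_0/\bar\rho)$ with $\bar\rho=\max\{\rho(s),\rho(s')\}$, and
$\frac13(|s-s'|+h)\le\bar\rho\le\rho(s')+|s-s'|$. Otherwise $W=0$, $K\ge-c$ and $\rho_0\le\rho(s')+|s-s'|$. In both cases Assumption \ref{ass} gives the pointwise bounds. The integral bound follows because $\rho^d\asymp|S|$ on $S$.
\end{proof}

For a signed measure $\nu=f\dd t+\nu_T\delta_T$ on $[0,T]$, set
$|\nu|_*=|\nu_T|+\sum_{k<T}\sup_{[k,k+1]}|f|$.
Its lift $\nu^\uparrow$ is the function on $\Omega$ that vanishes on $S_*$, depends only on $t$ in each $B_j$, and satisfies $\int_{B_j}\varphi(t(s))\nu^\uparrow(s)\dd s=\theta^{-1}\int\varphi\dd\nu$ for all bounded $\varphi$. Up to constant factors, it equals $f(t)e^{dt}$ for $t<T$ and $\nu_Te^{dT}$ for $t=T$. Lemma \ref{lem:kernel} gives
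\begin{equation}\label{eq:lift}
 \sup_s\int\big(1+E(s,\cdot)^2\big)|\nu^\uparrow|\le c|\nu|_* .
\end{equation}
For $\ell\in C^2[0,T]$ with $\ell(0)=0$, let $\nu_\ell=-\ell''\dd t+\ell'(T)\delta_T$ and $\sigma_\ell=\nu_\ell^\uparrow$. The next result shows that, for lifted functions, $K$ may be replaced by $W$ at a bounded cost.

\begin{lemma}\label{lem:reduce}
{\rm(i)} If $|\nu_\ell|_*\le c$, then $U_{\sigma_\ell}=\ell(t)+O(1)$ and $\|\sigma_\ell\|_K^2=\frac N\theta\int_0^T\ell'^2\dd t+O(1)$.

{\rm(ii)} Let $a\in C^1[0,T]$, $f=a^2-a'$ and $\nu=f\dd t+a(T)\delta_T$. Suppose that $\nu\ge0$, that $\nu([0,T])\le c$, and that $\sup f\le c\inf f$ on every interval of length one. Let $g$ solve $g'=1-2ag$, $g(0)=0$. Then $\lambda=\nu^\uparrow+1_{S_*}$ satisfies
\[
 R_\lambda=\theta\big(t-g(t)\big)+O(1),\qquad H(\lambda)=\frac N2\int_0^Ta^2g\dd t+O(1).
\]
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:lift}, since $\int\min\{t,t'\}\nu_\ell(\mathrm dt')=\ell(t)$ and $\int\ell\dd\nu_\ell=\int\ell'^2\dd t$.

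For (ii), let $\xi\in(0,1]$. Let $\mathcal P_\xi$ be the Wiener measure on $[0,T]$ reweighted by $\exp(-\frac\xi2\int X_t^2\dd\nu)$, and let $g_\xi(\tau,t)$ be its covariance. This is the Green's function of $-\partial_t^2+\xi\nu$, so it is nonnegative, and
\begin{equation}\label{eq:green}
 g_\xi(\tau,t)+\xi\int\min\{t,t'\}g_\xi(\tau,t')\nu(\mathrm dt')=\min\{\tau,t\}.
\end{equation}
Differentiating at $t=0$ gives $\xi\int g_\xi(\tau,\cdot)\dd\nu\le1$, and then \eqref{eq:green} gives $|\partial_tg_\xi|\le1$. By the hypotheses on $\nu$, we obtain $|\nu|_*\le c$ and $|\xi g_\xi(\tau,\cdot)\nu|_*\le c$.

Fix $s$. Let $\zeta(s')=\theta g_\xi(t(s),t(s'))$ if $s'$ lies in the same ball as $s$, and $\zeta(s')=0$ otherwise. By \eqref{eq:green}, $(I+W_{\xi\lambda})\zeta=W(s,\cdot)$, where $W_{\xi\lambda}$ and $E_{\xi\lambda}$ are defined like $K_{\xi\lambda}$. Hence the residual is
\[
 e:=k_s-(I+K_{\xi\lambda})\zeta=E(s,\cdot)-E_{\xi\lambda}\zeta .
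\]
We have $\int\xi\lambda\zeta\le1$. By \eqref{eq:lift} and Lemma \ref{lem:kernel}, $\sup|E_{\xi\lambda}\zeta|\le c$, and therefore $\|e\|_{\xi\lambda}\le c$ and $|(\zeta,e)_{\xi\lambda}|\le c$. Thus, uniformly in $\xi$,
\begin{align*}
 R_{\xi\lambda}(s)&=(k_s,\zeta)_{\xi\lambda}+(\zeta,e)_{\xi\lambda}+\big(e,(I+K_{\xi\lambda})^{-1}e\big)_{\xi\lambda}\\
 &=(W_{\xi\lambda}\zeta)(s)+O(1)=\theta\big(t(s)-g_\xi(t(s),t(s))\big)+O(1).
\end{align*}
Inserting this in \eqref{eq:H} gives
\[
 H(\lambda)=\frac N2\int_0^1\!\!\int\big(g_\xi(t,t)-g_1(t,t)\big)\nu(\mathrm dt)\dd\xi+O(1)=N\,\KL(\mathcal P_1\|\mathcal P_0)+O(1),
\]
where $\mathcal P_0$ is the Wiener measure. Here we used that the logarithm of the normalizing constant of $\mathcal P_\xi$ has derivative $-\frac12\int g_\xi(t,t)\dd\nu$.

By It\^o's formula, $\int aX\dd X+\frac12\int a^2X^2\dd t$ differs from $\frac12\int X^2\dd\nu$ by a constant. By Girsanov's theorem, $\mathcal P_1$ is therefore the law of a Brownian motion with drift $-a(t)X_t$. Its variance is $g$, and $\KL(\mathcal P_1\|\mathcal P_0)=\frac12\int a^2g\dd t$.
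\end{proof}

\subsection{A nearly optimal Gaussian}

We call a function $\lambda$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 0\le\lambda\le ce^{\theta t}\qquad\text{and}\qquad\int_{\{t\ge\tau\}}\lambda\le\frac c{1+\tau}\quad\text{for all }\tau\ge0 .
\end{equation}

\begin{proposition}\label{prop:energy}
For $\theta<2d$ we have $\cE(q_h)=N\Gamma(T)+O(1)$, and for $\theta\ge2d$
\[
 \cE(q_h)=\tfrac18N\theta\kappa^2T+N\Gamma(T)+O(\ln T).
\]
Moreover, for $\theta<2d$ there is an admissible $\hat\lambda$ with $\cE(q_h)\le J(\hat\lambda)+c$ and
\begin{equation}\label{eq:ref}
 \ln\hat\lambda=\min\{\theta,d\}\,t+O(\ln\bar t),\qquad R_{\hat\lambda}=2(\theta-d)_+t+O(\ln\bar t).
\end{equation}
\end{proposition}
\begin{proof}
We construct $\hat q=q[\sigma_\ell,\hat\lambda]$ with $\cE(\hat q)\le J(\hat\lambda)+c$. Since $J(\hat\lambda)\le\cE(q_h)\le\cE(\hat q)$, it then suffices to evaluate $\cE(\hat q)$. Below, $\tilde\lambda$ is the function of Lemma \ref{lem:dual} for $\hat q$.

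For $\theta\le d$, take $\hat\lambda=e^{\theta t}(1+t)^{-4}$ and $\ell=4\ln(1+t)$. Lemma \ref{lem:kernel} gives $\|k_s\|_{\hat\lambda}\le c$, so $R_{\hat\lambda}$, $H(\hat\lambda)$ and $\|\hat\lambda\|_K$ are bounded. By Lemma \ref{lem:reduce}(i), $\|\sigma_\ell\|_K\le c$ and $\tilde\lambda\asymp\hat\lambda$. Hence all terms in \eqref{eq:primal} and \eqref{eq:dual} are bounded, and the claims follow. From now on $\theta>d$.

\emph{Step 1: the variance profile.} For a parameter $\beta>0$, let $g$ solve
\begin{equation}\label{eq:kepler}
 g''=-\frac{\theta\beta}{2r^2},\qquad r=1+\theta g,\qquad g(0)=0,\quad g'(0)=1 .
\end{equation}
This is radial Kepler motion, with the first integral $g'^2=1-\beta+\beta/r$. In particular $|g'|\le1$ as long as $g\ge0$. The function $a=(1-g')/(2g)$ extends smoothly to $t=0$, and
\begin{equation}\label{eq:f}
 f:=a^2-a'=\frac{1-g'^2+2gg''}{4g^2}=\frac{\theta^2\beta}{4r^2}=-\frac\theta2g'' .
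\end{equation}
We choose $\beta\asymp1$ so that $g(T)\ge c^{-1}$ and
\begin{equation}\label{eq:omega}
 \omega:=a(T)-\tfrac\theta2\big(g'(T)-\kappa\big)=O(T^{-2/3}).
\end{equation}

If $0<\kappa<1$, take $\beta=1-\kappa^2$. Then $g'\ge\kappa$, and the first integral gives
\begin{equation}\label{eq:hyperbolic}
 g'=\kappa+O(1/\bar t),\qquad g=\kappa t+O(\ln\bar t),\qquad\omega=O(1/T).
\end{equation}

If $\kappa\le0$, take $\beta=1+\eta$ with $\eta>0$ small. The solution is then the cycloid
\begin{equation}\label{eq:cycloid}
 r=\frac\beta\eta\sin^2\psi,\qquad g'=\sqrt\eta\cot\psi,\qquad \mathrm dt=\frac{2\beta}{\theta\eta^{3/2}}\sin^2\psi\dd\psi,
\end{equation}
which starts at an angle $\psi=O(\sqrt\eta)$. For $\kappa=0$ we stop it at its top, and put $\Psi=\pi/2$. For $\kappa<0$ we stop it when it descends to $r=v^{-2}$, where $v=|\kappa|/(1+|\kappa|)$, and put $\Psi=\pi$. In the latter case the final angle is $\pi-O(\sqrt\eta)$. In both cases the stopping time is continuous in $\eta$ and equals $\beta\Psi\theta^{-1}\eta^{-3/2}+O(1)$. So we can make it equal to $T$, and then
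\begin{equation}\label{eq:eta}
 \eta^{-1/2}=(\theta T/\Psi)^{1/3}+o(1).
\end{equation}
For $\kappa=0$ we get $\omega=1/(2g(T))=O(\eta)$. For $\kappa<0$ we get $g'(T)=-v+O(\eta)$ and
$\omega=\frac\theta2(\frac{v^2}{1-v}+v-|\kappa|)+O(\eta)=O(\eta)$. This proves \eqref{eq:omega}.

\emph{Step 2: near optimality.} Let $\nu=f\dd t+a(T)\delta_T$. By \eqref{eq:f}, $\int_0^Tr^{-2}\dd t\le c$. Since also $r\ge1$, $|r'|\le\theta$ and $a(T)\asymp1/r(T)$, Lemma \ref{lem:reduce}(ii) applies. Set
\[
 \hat\lambda=\nu^\uparrow+1_{S_*},\qquad \ell=\tfrac\theta2(g-\kappa t)+2\ln r .
\]
Then $|\ell''|\le cr^{-2}$ and $|\ell'|\le c$, so $|\nu_\ell|_*\le c$. By \eqref{eq:w} and Lemma \ref{lem:reduce},
\[
 \ln\tilde\lambda=\theta t-\ell-\tfrac\theta2(t-g)+O(1)=dt-2\ln r+O(1).
\]
Thus $\tilde\lambda\asymp\hat\lambda$ on $\{t<T\}$. On $\{t=T\}$ we have $\hat\lambda/\tilde\lambda\asymp r(T)$, and the mass of $\hat\lambda$ there is of order $1/r(T)$. Hence $\int\tilde\lambda$ is bounded, and so is the integral in \eqref{eq:dual} with $\lambda=\hat\lambda$.

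By \eqref{eq:f} and \eqref{eq:omega}, $\nu=\nu_{\ell_0}$ for $\ell_0=\frac\theta2(g-\kappa t)+\omega t$. So $\sigma_\ell-\hat\lambda=\sigma_{2\ln r-\omega t}-1_{S_*}$, and Lemma \ref{lem:reduce}(i) gives
\[
 \|\sigma_\ell-\hat\lambda\|_K^2\le c\Big(1+\int_0^Tr^{-2}\dd t+\omega^2T\Big)\le c .
\]
Now \eqref{eq:dual} yields $\cE(\hat q)\le J(\hat\lambda)+c$.

\emph{Step 3: the value.} By \eqref{eq:primal} and Lemma \ref{lem:reduce},
\begin{equation}\label{eq:action}
 \cE(\hat q)=N\int_0^T\Big[\frac{(1-g')^2}{8g}+\frac\theta8\Big(g'-\kappa+\frac{4g'}r\Big)^2\Big]\dd t+O(1).
\end{equation}
The integrand is bounded on $[0,1]$. If $0<\kappa<1$, then by \eqref{eq:hyperbolic} it equals $\frac{(1-\kappa)^2}{8\kappa t}+O(t^{-2}\ln\bar t)$ for $t\ge1$. This gives $N\Gamma(T)+O(1)$. Admissibility and \eqref{eq:ref} follow from \eqref{eq:f}, \eqref{eq:hyperbolic} and Lemma \ref{lem:reduce}(ii).

If $\kappa\le0$, then $g'^2\le\beta/r$, and $g\ge c^{-1}$ on $[1,T]$ by concavity. On this interval the integrand in \eqref{eq:action} is therefore
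\[
 \frac\theta8\Big(\kappa^2+g'^2+\frac1r\Big)-\frac{\theta\kappa}4g'-\Big(\kappa+\frac14\Big)\frac{r'}r+O(r^{-2}).
\]
Since $\kappa g(T)=O(1)$, the last three terms integrate to $O(\ln T)$. Finally, \eqref{eq:cycloid} and \eqref{eq:eta} give
\[
 \frac\theta8\int_0^T\Big(g'^2+\frac1r\Big)\dd t=\frac1{4\sqrt\eta}\int_0^\Psi(\beta\cos^2\psi+1)\dd\psi+O(1)=\frac38(\Psi^2\theta T)^{1/3}+O(1),
\]
which is $\Gamma(T)+O(1)$.
\end{proof}

\subsection{The model evidence}

We use two classical facts about a centered Gaussian vector $Y$. If $\cA$ is convex and symmetric, then $\mathbb P(Y+v\in\cA)\le\mathbb P(Y\in\cA)$ for every vector $v$ (Anderson's inequality \cite{Anderson}). Further, $\mathbb P(|Y_i|\le x_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le x_i)$ (\v{S}id\'ak's inequality \cite{Sidak}).

\begin{proposition}\label{prop:evidence}
For $\theta<2d$ we have $\ln\E e^{-M}=O(1)$. For $\theta\ge2d$,
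\[
 \ln\E e^{-M}=-\tfrac18N\theta\kappa^2T+O(T^{1/5}).
\]
\end{proposition}
\begin{proof}
Let $X_{j,k}$ be the average of $\phi$ over $S_{j,k}$. By Lemma \ref{lem:kernel},
\[
 \mathrm{Cov}(X_{j,k},X_{j,l})=\theta\min\{k,l\}+O(1),\qquad \mathrm{Cov}(X_{j,k},\phi(s))=\theta k+O(1)\quad(s\in S_{j,k}).
\]
Let $\cA$ be a convex symmetric set of fields $\phi$ on which $|X_{j,k}|\le x_k$ for all $j,k$. On $\cA$ we have $1\le e^{x_k-X_{j,k}}$. Reweighting by $e^{\phi(s)-X_{j,k}}$ translates $\phi$, which cannot increase the probability of $\cA$. Hence, for $s\in S_{j,k}$,
\begin{equation}\label{eq:barrier}
 \E\big[e^{\phi(s)-K(s,s)/2}\,\big|\,\cA\big]\le e^{x_k}\,\E e^{\phi(s)-X_{j,k}-K(s,s)/2}\le ce^{x_k-\theta k/2}.
\end{equation}
For $s\in S_*$ the left-hand side is at most $1$, for the same reason.

Let $\theta<2d$, fix $\delta\in(0,d-\theta/2)$, and let $\cA_L=\{|X_{j,k}|\le\delta k+L\ \forall j,k\}$. By a union bound, $\mathbb P(\cA_L)\to1$ as $L\to\infty$, uniformly in $h$. By \eqref{eq:w} and \eqref{eq:barrier},
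$\E[M|\cA_L]\le ce^L\sum_ke^{(\theta/2+\delta-d)k}\le ce^L$. Jensen's inequality on $\cA_L$ gives $c^{-1}\le\E e^{-M}\le1$.

Let $\theta\ge2d$ and $\epsilon=-\kappa/2\ge0$, so that $\theta\epsilon=\theta/2-d$. The pixel containing $z_j$ contributes $M_j=\exp(\theta\epsilon T+\phi(z_j)+O(1))$ to $M$. Since $e^{-x}\le cx^{-\epsilon}$,
\[
 \E e^{-M}\le c\,\E\prod_jM_j^{-\epsilon}\le c\exp(-\tfrac12N\theta\epsilon^2T),
\]
which is the upper bound.

For the lower bound, let $\varsigma(t)=(1+t)^{3/5}-1$ and $\ell_1(t)=\varsigma(t)+\varsigma(T-t)-\varsigma(T)$. Then $\ell_1(0)=\ell_1(T)=0$, and concavity gives $\ell_1(t)\ge\frac13\varsigma(\min\{t,T-t\})$ for large $T$. Lemma \ref{lem:reduce}(i) applies to $\ell=\theta\epsilon t+\ell_1$, and $\|\sigma_\ell\|_K^2=N\theta\epsilon^2T+O(T^{1/5})$. Let $\cA$ be the event that, for all $j$,
\[
 |X_{j,T}|\le1,\qquad |X_{j,k}|\le1+\tfrac12\ell_1(k)\ \ (k\le T/2),\qquad |X_{j,k}-X_{j,T}|\le1+\tfrac12\ell_1(k)\ \ (k>T/2).
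\]
The variables in the last two groups have variances at most $c(1+\min\{k,T-k\})$. So $\mathbb P(\cA)\ge c^{-1}T^{-N/2}$ by \v{S}id\'ak's inequality. By \eqref{eq:barrier} with $x_k=2+\ell_1(k)/2$,
\[
 \E[M(\phi-U_{\sigma_\ell})\,|\,\cA]\le c\sum_ke^{-\ell_1(k)/2}\le c .
\]
By symmetry $\E[\int\sigma_\ell\phi\,|\,\cA]=0$. The Cameron-Martin formula and Jensen's inequality now give
\[
 \E e^{-M}=\E\exp\Big(-M(\phi-U_{\sigma_\ell})+\int\sigma_\ell\phi-\tfrac12\|\sigma_\ell\|_K^2\Big)\ge\mathbb P(\cA)\exp\big(-c-\tfrac12\|\sigma_\ell\|_K^2\big).\qedhere
\]
\end{proof}

We can now state the main result. With \eqref{eq:theta-alpha} it becomes \eqref{eq:intro}.

\begin{theorem}\label{thm:gap}
Let Assumption \ref{ass} hold, and let $\Gamma$ be given by \eqref{eq:Gamma}. As $h\to0$,
\[
 \min_{q\ {\rm Gaussian}}\KL(q\|p_h)=N\,\Gamma\big(\ln\tfrac1h\big)+
 \begin{cases}O(1),&\theta<2d,\\ O\big((\ln\frac1h)^{1/5}\big),&\theta\ge2d.\end{cases}
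\]
In particular, the divergence stays bounded if and only if $\theta\le d$.
\end{theorem}
\begin{proof}
Insert Propositions \ref{prop:energy} and \ref{prop:evidence} into \eqref{eq:gap}. The terms linear in $T$ cancel, and $T=\ln(1/h)+O(1)$.
\end{proof}

\begin{remark}\label{rmk:reverse}
For all $\theta<2d$, \eqref{eq:post} and Proposition \ref{prop:evidence} give $p_h\le c\gamma_h$. So the divergence in the opposite direction, $\KL(p_h\|\gamma_h)$, stays bounded. For $d<\theta<2d$ the mass $M$ is tight under $\gamma_h$, while its expectation diverges because of rare large values of $\phi$ near the events. The posterior cuts off these values at a bounded cost. A Gaussian can suppress them only by shifting its mean or shrinking its variance at every scale.
\end{remark}

\section{Continuum limit and uncertainty estimates}\label{sec:limit}

Throughout this section $\theta<2d$. We also allow $h=0$, with $K=\theta G_0$, $T=\infty$, and points $s$ different from the $z_j$. Lemma \ref{lem:kernel} and the first relation in \eqref{eq:w} remain valid. For $\theta>d$ the energy diverges, so the limit cannot be identified by minimizing it. We use a localized monotonicity property of the map $\lambda\mapsto R_\lambda$ instead.

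\subsection{A priori estimates and localization}

For $\tau\ge4$, let $\chi=\min\{1,(\ln\bar t/\ln\tau-1)_+\}$. This cutoff vanishes for $\bar t\le\tau$ and equals one for $\bar t\ge\tau^2$.

\begin{lemma}\label{lem:adm}
If $\lambda$ is admissible, then, with constants independent of $\tau$,
\begin{gather}
 \|k_s\|_\lambda^2\le c+c\int\min\{\bar t(s),\bar t\}^2\lambda\le c\bar t(s),\qquad |U_\lambda|\le c\ln\bar t,\qquad\|K_\lambda\|\le c,\label{eq:adm1}\\
 \|\chi k_s\|_\lambda^2\le\frac{c\bar t(s)^2}\tau,\qquad\|(1-\chi)k_s\|_\lambda\le c\tau,\qquad\|[\chi,K_\lambda]\|_\HS^2\le\frac c{\ln\tau}.\label{eq:adm2}
\end{gather}
\end{lemma}
\begin{proof}
If $|s-s'|\ge\rho(s)/2$, then $|E(s,s')|\le c$ by Lemma \ref{lem:kernel} and symmetry. Otherwise $|t(s)-t(s')|\le1$. Together with Assumption \ref{ass}, this gives $|K(s,s')|\le c\min\{\bar t(s),\bar t(s')\}$ outside the ball $|s-s'|<\frac12\rho_0e^{-3t(s)}$. That ball contributes at most $c\bar t(s)^2e^{(\theta-3d)t(s)}\le c$ to $\|k_s\|_\lambda^2$, which proves the first inequality.

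The blocks $D_l=\{2^l\le\bar t<2^{l+1}\}$, $l\ge1$, have $\lambda$-mass at most $c2^{-l}$. The small ball meets only blocks with $2^l\asymp\bar t(s)$. Hence
\[
 \|1_{D_l}k_s\|_\lambda^2\le c\min\{\bar t(s),2^l\}^22^{-l},\qquad\|1_{D_k}K_\lambda1_{D_l}\|_\HS^2\le c2^{-|k-l|}.
\]
Summing the first estimate over $l$ gives the bounds on $k_s$, and with the Cauchy-Schwarz inequality on each block it gives the bound on $U_\lambda$. The second estimate and Schur's test give $\|K_\lambda\|\le c$. If $|k-l|=i$, then $|\chi(s)-\chi(s')|\le c(i+1)/\ln\tau$ on $D_k\times D_l$, and this difference vanishes for all but $c(i+\ln\tau)$ such pairs $(k,l)$. Summation over $i$ proves the commutator bound.
\end{proof}

\begin{lemma}\label{lem:apriori}
The fitted intensities $\lambda_h$ are admissible, uniformly in $h$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:dual} with $q=q_h$ and $\lambda=\hat\lambda$. By Proposition \ref{prop:energy}, its last three terms are bounded. Since $x\ln(x/y)-x+y\ge y/2-x\ln2$, we get $\int\lambda_h\le c$. As $K\ge-c$ and $R_{\lambda_h}\ge0$, \eqref{eq:opt} then gives $\lambda_h\le ce^{\theta t}$.

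The bound on $\mathsf d(\bC_{\lambda_h},\bC_{\hat\lambda})$ and Lemma \ref{lem:adm} give $\bC_{\lambda_h}^{-1}\le c\bC_{\hat\lambda}^{-1}\le c\bC_0^{-1}$, that is, $\|K_{\lambda_h}\|\le c$. We test this on the indicator of $B=B_j\cap\{t\ge\tau\}$. Since $K\ge\theta\tau-c$ on $B\times B$, we obtain $(\theta\tau-c)\int_B\lambda_h\le c$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\lambda_1,\lambda_2$ be admissible, and put $\Theta=(\lambda_1-\lambda_2)(R_{\lambda_1}-R_{\lambda_2})$. Then
\begin{itemize}
\item[\rm(i)] $|R_{\lambda_1}(s,s')-R_{(1-\chi)\lambda_1}(s,s')|\le c\bar t(s)\bar t(s')(\ln\tau)^{-1/2}$;
\item[\rm(ii)] $\int(1-\chi)^2\Theta\ge-c/\ln\tau$;
\item[\rm(iii)] for $h>0$ and $\tau=T^{1/4}$, $\ \sup_s|R_{\lambda_1}(s)-R_{\lambda_2}(s)|^2\le cT^2\big(\int\chi^2\Theta+c/\ln T\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
We work in $L^2(\mu\dd s)$ with $\mu=\lambda_1+\lambda_2$. Write $\mathsf K=K_\mu$, $f_i=\lambda_i/\mu$ and $f=f_1-f_2$, and set
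\[
 \mathsf K_i=\mathsf K^{1/2}(I+\mathsf K^{1/2}f_i\mathsf K^{1/2})^{-1}\mathsf K^{1/2},\qquad P_i=(I+\mathsf Kf_i)^{-1}=I-\mathsf K_if_i .
\]
Then $0\le\mathsf K_i=P_i\mathsf K\le\mathsf K$ and $\|P_i\|\le c$. The kernel of $\mathsf K_i$ is $K_i(\cdot,s)=P_ik_s$, and $R_{\lambda_i}(s,s')=(k_s,f_iP_ik_{s'})_\mu$. Direct multiplication gives $f_1P_1-f_2P_2=P_1^*fP_2$ and $[\chi,\mathsf K_i]=P_i[\chi,\mathsf K]P_i^*$. With \eqref{eq:adm2}, it follows that
\begin{gather}
 R_{\lambda_1}(s,s')-R_{\lambda_2}(s,s')=(P_1k_s,fP_2k_{s'})_\mu,\label{eq:resolvent}\\
 \|[\chi,P_i]\|\le\|[\chi,\mathsf K_i]\|_\HS\le c(\ln\tau)^{-1/2}.\label{eq:comm}
\end{gather}

For (i), take $\lambda_2=(1-\chi)\lambda_1$, so that $|f|\le\chi$. By \eqref{eq:comm},
$\|\chi P_1k_s\|_\mu\le c\|\chi k_s\|_\mu+c(\ln\tau)^{-1/2}\|k_s\|_\mu$. The claim follows from \eqref{eq:resolvent} and Lemma \ref{lem:adm}.

Next let $\varphi=1-\chi$, or let $\varphi=\chi$ and $h>0$. In both cases $t$ is bounded on the support of $\varphi$. By \eqref{eq:adm1}, the kernels $K_i$ are then square integrable when one variable is restricted to this support. From \eqref{eq:resolvent} and symmetry,
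\[
 \int\varphi^2\Theta=\iint\Big[\varphi(s)\varphi(s')+\tfrac12\big(\varphi(s)-\varphi(s')\big)^2\Big]K_1(s,s')K_2(s,s')(f\mu)(s)(f\mu)(s')\dd s\dd s'.
\]
By \eqref{eq:comm}, the second part is at most $c/\ln\tau$ in absolute value. The first part, which we call $Q(\varphi)$, is the Hilbert-Schmidt inner product of the positive semidefinite operators $\varphi f\mathsf K_1\varphi f$ and $\mathsf K_2$, compressed to the support of $\varphi$. So $Q(\varphi)\ge0$, which proves (ii).

For $h>0$ we have $Q(\chi)=\|\mathsf K_1^{1/2}\chi f\mathsf K_2^{1/2}\|_\HS^2$. Let $\iota$ be the indicator of the pixel containing $s$, divided by its $\mu$-mass. (If this mass is zero, add a constant to both $\lambda_i$ and let it tend to zero.) Then $P_ik_s=\mathsf K_i\iota$ and $(\iota,\mathsf K_i\iota)_\mu\le K(s,s)\le cT$. Hence
\[
 |(P_1k_s,\chi fP_2k_s)_\mu|\le cT\sqrt{Q(\chi)}.
\]
By \eqref{eq:comm} and Lemma \ref{lem:adm}, the remaining part of \eqref{eq:resolvent} satisfies
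\[
 |(P_1k_s,(1-\chi)fP_2k_s)_\mu|\le c\big(\tau+\sqrt{T/\ln\tau}\big)\sqrt T\le cT(\ln T)^{-1/2}.
\]
Since $Q(\chi)\le\int\chi^2\Theta+c/\ln T$, this proves (iii).
\end{proof}

\subsection{The continuum limit}

To compare different meshes, we identify $u$ with its coefficients in a fixed orthonormal basis of $L^2(\Omega)$. Weak convergence of $\gamma_h$, $q_h$ and $p_h$ refers to the laws of this sequence in $\mathbb R^{\mathbb N}$. By Assumption \ref{ass}, $\gamma_h$ converges to the Gaussian law $\gamma_0$ with mean $u^\star$ and covariance $\theta G_0$. Since $p_h\le c\gamma_h$, the posteriors are tight, and each limit point $p_0$ satisfies $p_0\le c\gamma_0$.

\begin{theorem}\label{thm:limit}
Let $\theta<2d$. For $h=0$ the equation
\begin{equation}\label{eq:limit}
 \lambda=w\exp\big(-U_\lambda-\tfrac12R_\lambda\big)
\end{equation}
has exactly one admissible solution $\lambda_0$, and $\lambda_h\to\lambda_0$ in $L^1(\Omega)$. The VGA converges weakly to the Gaussian law $q_0$ with mean $u^\star-U_{\lambda_0}$ and covariance $\theta G_0-R_{\lambda_0}$. For every limit point $p_0$ of the posteriors, $q_0$ and $p_0$ are equivalent if $\theta\le d$, and mutually singular if $\theta>d$.
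\end{theorem}
\begin{proof}
\emph{Uniqueness.} Let $\lambda_1,\lambda_2$ be admissible solutions. Subtract the logarithms of the two equations, multiply by $(1-\chi)^2(\lambda_1-\lambda_2)$ and integrate. By Lemma \ref{lem:mono}(ii),
\[
 \int(1-\chi)^2(\lambda_1-\lambda_2)\ln\frac{\lambda_1}{\lambda_2}\le-\int(1-\chi)^2(\lambda_1-\lambda_2)U_{\lambda_1-\lambda_2}+\frac c{\ln\tau}.
\]
As $\tau\to\infty$, the right-hand side tends to $-\|\lambda_1-\lambda_2\|_K^2\le0$, by \eqref{eq:adm1} and dominated convergence. Hence $\lambda_1=\lambda_2$.

\emph{Convergence.} By Lemma \ref{lem:apriori}, any sequence $\lambda_h$ with $h\to0$ is uniformly integrable. So it has a subsequence that converges weakly in $L^1$ to an admissible $\lambda$. Fix $s,s'$ different from the $z_j$. The functions $k_s$ converge uniformly away from $s$. Near $s$ they are dominated by a logarithm, and the $\lambda_h$ are uniformly bounded. Hence $U_{\lambda_h}(s)\to U_\lambda(s)$.

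We claim that also $R_{\lambda_h}(s,s')\to R_\lambda(s,s')$. By Lemma \ref{lem:mono}(i), it suffices to show this for $\lambda_h'=(1-\chi)\lambda_h$ with $\tau$ fixed. These functions are uniformly bounded. The function $\zeta_h=(I+K_{\lambda_h'})^{-1}k_{s'}$ extends to $\Omega$ by
\[
 \zeta_h=k_{s'}-U_{\lambda_h'\zeta_h},
\]
and $\lambda_h'\zeta_h$ is bounded in $L^2(\Omega)$. The kernels converge in $L^2(\Omega\times\Omega)$ and $k_{s'}$ converges in $L^2(\Omega)$, so $\{\zeta_h\}$ is precompact in $L^2(\Omega)$. Every limit point solves the corresponding equation for $h=0$, whose solution is unique. Thus $\int\lambda_h'k_s\zeta_h$ converges to the required limit.

By \eqref{eq:opt}, $\lambda_h$ now converges pointwise, and hence in $L^1$, and $\lambda$ solves \eqref{eq:limit}. Uniqueness gives convergence of the whole family. By \eqref{eq:adm1} and dominated convergence, the means and covariance kernels of $q_h$ converge in $L^2$, so $q_h\to q_0$.

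\emph{Equivalence or singularity.} Let $h=0$ and regard $K$ as an operator on $L^2(\Omega)$. Its square root defines a map $V:L^2(\Omega)\to L^2(\lambda_0\dd s)$ with $VV^*=K_{\lambda_0}$, which is bounded by \eqref{eq:adm1}. The covariance of $q_0$ is $K^{1/2}(I+V^*V)^{-1}K^{1/2}$, and its mean differs from that of $\gamma_0$ by $-K^{1/2}V^*1$. By the Feldman-H\'ajek theorem \cite{Bogachev}, $q_0$ and $\gamma_0$ are equivalent if $K_{\lambda_0}$ is Hilbert-Schmidt, and singular otherwise.

Let $\theta\le d$. Then $H(\lambda_h)\le\cE(q_h)\le c$, and \eqref{eq:H} gives $\|K_{\lambda_h}\|_\HS\le c$. By Fatou's lemma $K_{\lambda_0}$ is Hilbert-Schmidt, so $p_0\ll\gamma_0\ll q_0$. By Theorem \ref{thm:gap} and lower semicontinuity, $\KL(q_0\|p_0)<\infty$, so $q_0\ll p_0$.

Let $\theta>d$, and suppose that $K_{\lambda_0}$ is Hilbert-Schmidt. Since $K\ge\theta\tau-c$ on $(B_j\cap\{t\ge\tau\})^2$, we get $\int_{\{t\ge\tau\}}\lambda_0=o(1/\tau)$. Then \eqref{eq:adm1} gives $R_{\lambda_0}=o(t)$, and \eqref{eq:limit} gives $\lambda_0\ge e^{\theta t-o(t)}$ as $t\to\infty$. This is not integrable, a contradiction. So $q_0$ is singular with respect to $\gamma_0$, and hence to $p_0$.
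\end{proof}

\subsection{Variances and sampling}

The singularity can be seen in the marginal of a single pixel.

\begin{theorem}\label{thm:var}
Let $\theta<2d$. The following hold as $h\to0$, uniformly in $s\in\Omega$.
\begin{itemize}
\item[\rm(i)] Under $p_h$, the variable $(u(s)-u^\star(s))/\sqrt{\theta T}$ converges to $\mathcal N(0,1)$ in law and with all moments.
\item[\rm(ii)] Under $q_h$, the variable $u(s)$ has mean $u^\star(s)+O(\ln T)$ and variance
\[
 \theta T-2(\theta-d)_+t(s)+O\big(T/\sqrt{\ln T}\big).
\]
\end{itemize}
In particular, at every observed event,
\[
 \lim_{h\to0}\frac{\mathrm{Var}_{q_h}u(z_j)}{\mathrm{Var}_{p_h}u(z_j)}=\min\Big\{1,\frac{2d}\theta-1\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $\xi\in\mathbb R$ and let $v=\xi k_s/\sqrt{K(s,s)}$. By the Cameron-Martin formula,
\[
 \E_{p_h}e^{\xi\phi(s)/\sqrt{K(s,s)}}=e^{\xi^2/2}\,\frac{\E e^{-M(\phi+v)}}{\E e^{-M(\phi)}}.
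\]
With $\delta$ and $\cA_L$ as in the proof of Proposition \ref{prop:evidence}, \eqref{eq:barrier} gives
\[
 \big|\E e^{-M(\phi+v)}-\E e^{-M(\phi)}\big|\le\mathbb P(\cA_L^c)+ce^L\int e^{(\theta/2+\delta)t}|e^v-1| .
\]
The function $e^{(\theta/2+\delta)t}$ is bounded in some Lebesgue space of exponent greater than one. Since $|v(s')|\le c|\xi|T^{-1/2}(1+|\ln|s-s'||)$, the function $e^v-1$ tends to zero in every Lebesgue space of finite exponent, uniformly in $s$. Letting $h\to0$ and then $L\to\infty$, and using $\E e^{-M}\ge c^{-1}$, we see that the moment generating function tends to $e^{\xi^2/2}$. This proves (i).

The bound on the mean in (ii) follows from Lemma \ref{lem:apriori} and \eqref{eq:adm1}. By \eqref{eq:opt} and \eqref{eq:ref},
\[
 R_{\lambda_h}-R_{\hat\lambda}=-2\ln(\lambda_h/\hat\lambda)+O(\ln\bar t).
\]
So for $\lambda_1=\lambda_h$ and $\lambda_2=\hat\lambda$ we have $\Theta\le c(\lambda_h+\hat\lambda)\ln\bar t$, and admissibility gives $\int\chi^2\Theta\le c\tau^{-1}\ln\tau$. Lemma \ref{lem:mono}(iii) yields $R_{\lambda_h}=R_{\hat\lambda}+O(T/\sqrt{\ln T})$. The variance is $K(s,s)-R_{\lambda_h}(s)$, so \eqref{eq:ref} proves (ii). Finally, $t(z_j)=T$.
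\end{proof}

For instance, take the prior \eqref{eq:H1} with $\alpha=1/(6\pi)$. The limiting ratio is $1/3$, and the $95\%$ VGA interval at an event has a limiting posterior probability of about $74\%$.

Next we consider the independence sampler with proposal $q_h$, which was suggested in \cite[Sections 6.4 and 7]{AIJZ}.

\begin{corollary}\label{cor:mh}
If $\theta\le d$, the stationary acceptance rate of this sampler is bounded away from zero as $h\to0$. If $d<\theta<2d$, it tends to zero, and the total variation distance between $q_h$ and $p_h$ tends to one.
\end{corollary}
\begin{proof}
Let $\varpi=\int\min\{p_h,q_h\}\dd\bx$, which is one minus the total variation distance. The acceptance rate
$\iint\min\{p_h(\bx)q_h(\bx'),p_h(\bx')q_h(\bx)\}\dd\bx\dd\bx'$ lies between $\varpi^2$ and $\varpi$. For $\theta\le d$, use Theorem \ref{thm:gap} and the inequality $\varpi\ge\frac12e^{-\Delta_h}$ \cite[Lemma 2.6]{Tsybakov}. For $\theta>d$, Theorem \ref{thm:limit} and the weak lower semicontinuity of the total variation distance give $\varpi\to0$.
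\end{proof}

\begin{remark}
The Laplace approximation is $q[\lambda,\lambda]$ with $\lambda=w\exp(-U_\lambda-\frac12K(s,s))$. Comparing the log posterior at its mode and at $\bC_0\bA^t\by$ gives $\int\lambda\le M(0)$. For $\theta<2d$ this is bounded by a positive power of $h$. Thus the intensity fitted by the posterior mode vanishes in the limit, whereas that of the VGA tends to $\lambda_0>0$. It also follows that $U_\lambda$, $R_\lambda$ and $H(\lambda)$ tend to zero. By \eqref{eq:primal}, for $d<\theta<2d$ the divergence of the Laplace approximation is of order $\int w\asymp h^{d-\theta}$. The VGA reduces this power to a double logarithm.
\end{remark}

\section{Hyperparameter choice by the lower bound}\label{sec:hyper}

The hierarchical method of \cite[Section 5]{AIJZ} selects the strength of the prior by maximizing the ELBO plus the logarithm of a hyperprior. Write $F_h(\theta)$ for the optimal ELBO of the model \eqref{eq:model}, and $Z_h(\theta)$ for its evidence. Let $\Pi:(0,\infty)\to\mathbb R$ be any function that is bounded above. An example is the logarithm of a Gamma density in $\alpha\propto1/\theta$ with shape at least one.

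\begin{theorem}\label{thm:hyper}
If $\theta_h$ maximizes $F_h+\Pi$ over $(0,\infty)$, then $\limsup_{h\to0}\theta_h\le d$. Moreover, for $\theta\le d<\theta'<2d$,
\[
 \ln Z_h(\theta)-\ln Z_h(\theta')=O(1),\qquad\text{whereas}\qquad F_h(\theta)-F_h(\theta')\to\infty .
\]
\end{theorem}
\begin{proof}
Let $\cE_h(\theta)$ be the minimal energy and $J_\theta$ the dual functional. In this proof $c$ does not depend on $\theta$. By \eqref{eq:post},
\begin{equation}\label{eq:Ftheta}
 |F_h(\theta)-N\ln(bh^d)+\cE_h(\theta)|\le c\theta .
\end{equation}
The second assertion follows from \eqref{eq:post} and Propositions \ref{prop:energy} and \ref{prop:evidence}. For the first we need lower bounds on $\cE_h(\theta)$ that are uniform in $\theta$.

Fix $\theta'\in(d,2d)$, and let $\lambda$ be the fitted intensity for $\theta'$. For $\theta\ge\theta'$ put $\xi=\theta'/\theta$. Replacing $(\theta',\lambda)$ by $(\theta,\xi\lambda)$ does not change the spectrum of $K_\lambda$. Hence it leaves $H(\lambda)$ and $\int\lambda R_\lambda$ unchanged. It also preserves $\int\lambda u^\star$, and it does not increase $\|\lambda\|_K^2$. Since $x(1+\ln(b/x))\le b$,
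\[
 \cE_h(\theta)\ge J_\theta(\xi\lambda)\ge J_{\theta'}(\lambda)-(1-\xi)\int\lambda\Big(1+\ln\frac b\lambda\Big)\ge\cE_h(\theta')-b .
\]
The right-hand side tends to infinity by Proposition \ref{prop:energy}.

For $\theta\ge4d$, take instead $\lambda=h^{-d}/4$ on the pixel containing $z_1$, and zero elsewhere. Using $H\ge0$, $R_\lambda(z_1)\le K(z_1,z_1)$ and $u^\star(z_1)\ge K(z_1,z_1)-c\theta$, we get
\[
 \cE_h(\theta)\ge J_\theta(\lambda)\ge\tfrac14\big(\tfrac38\theta-d\big)\ln\tfrac1h-c\theta\ge\theta\big(\tfrac1{32}\ln\tfrac1h-c\big).
\]
By these two bounds and \eqref{eq:Ftheta}, $F_h(\theta)+\Pi(\theta)-N\ln(bh^d)\to-\infty$ uniformly in $\theta\ge\theta'$. At $\theta=d$ the same quantity stays bounded. Hence $\theta_h<\theta'$ for small $h$, and $\theta'\in(d,2d)$ was arbitrary.
\end{proof}

For the prior \eqref{eq:H1}, the selected regularization parameter therefore satisfies
\[
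 \liminf_{h\to0}\alpha_h\ge\frac1{4\pi}
\]
for every nonempty set of distinct events, however large or clustered it is.

\section{Conclusions}

We have determined the error of the VGA for Poisson data under mesh refinement, for logarithmically correlated priors of every strength. For $\theta\le d$ the approximation is stable: its divergence is bounded, its limit is equivalent to the posterior, and its pixel variances are correct to leading order. For $d<\theta<2d$ it still converges, but to a singular limit that understates the uncertainty at the events, and the ELBO rejects the whole range. Convergence of the computed means and covariances is therefore not evidence of their accuracy.

Some questions remain. First, the constants in our error terms depend on the data, and a double logarithm grows slowly. Estimates that are uniform in $N$ would show how large the effects are on practical meshes. Second, we have not identified a limit of the VGA for $\theta\ge2d$. Third, the proof of Proposition \ref{prop:evidence} shows that conditioning a Gaussian on bounds for its shell averages restores a bounded divergence for all $\theta<2d$. It would be useful to turn this into a computable variational family.

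\appendix
\section{The model with an unknown intercept}\label{app:intercept}

The transition does not come from fixing the offset in \eqref{eq:model}. Consider the model $y_i\sim\mathrm{Pois}(e^{x_0+u_i})$ with a flat prior on $x_0\in\mathbb R$, and approximate the joint posterior of $(x_0,\bx)$ by a Gaussian.

\begin{proposition}
For $\theta<2d$, the minimal divergence in this model is also $N\Gamma(\ln\frac1h)+O(1)$.
\end{proposition}
\begin{proof}
Translate $x_0$ by $\ln(bh^d)-\theta T/2$, and replace $w$ by $we^{(K(s,s)-\theta T)/2}$. This preserves \eqref{eq:w}, the only property of $w$ used in the estimates of Section \ref{sec:gap}. The posterior is proportional to $\exp(Nx_0-e^{x_0}M)\dd x_0\dd\gamma_h$. The divergence of a Gaussian $q$ is therefore $\cE'(q)+\ln((N-1)!\,\E M^{-N})$, where
\[
 \cE'(q)=\KL(q\,\|\,\mathrm dx_0\otimes\gamma_h)-N\E_qx_0+\E_q[e^{x_0}M].
\]

The choice $q=\mathcal N(0,1)\otimes\hat q$ gives $\min\cE'\le N\Gamma(T)+c$. For the lower bound, adjust $\hat\lambda$ to have total mass $N$. For $\theta\le d$, multiply it by a constant. For $\theta>d$, the mass of $\nu^\uparrow$ is $N\ell_0'(0)/\theta=N(1-d/\theta)+o(1)$, so it suffices to change the constant value on $S_*$. The proof of Proposition \ref{prop:energy} is unaffected, so $J(\hat\lambda)\ge N\Gamma(T)-c$, and $\|K_{\hat\lambda}\|\le c$ by Lemma \ref{lem:adm}.

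Let $\tilde\lambda$ be the expected intensity under $q$, and bound $\E_q[e^{x_0}M]=\int\tilde\lambda$ from below by $\int\hat\lambda(1+\ln(\tilde\lambda/\hat\lambda))$. The mean of $x_0$ then cancels. Minimizing the resulting expression over the remaining means and the covariance gives
\[
 \cE'(q)\ge J(\hat\lambda)+\tfrac12\ln\frac{\Sigma}{2\pi},\qquad
 \Sigma=N-\hat{\bm\lambda}^t\bA\bC_{\hat\lambda}\bA^t\hat{\bm\lambda}=\big(1,(I+K_{\hat\lambda})^{-1}1\big)_{\hat\lambda}\ge c^{-1}.
\]
Here $\Sigma$ is the Schur complement for $x_0$ in the minimizing precision matrix.

It remains to show that $\E M^{-N}\asymp1$. The lower bound is Jensen's inequality on $\cA_L$. For the upper bound we use two results on multiplicative chaos \cite[Section 2]{RV}. By Kahane's inequality, the expectation of a convex function of $\int e^{\phi-K(s,s)/2}$ increases when the covariance increases pointwise. For $\theta<2d$, the total mass of the limiting chaos of a star-scale invariant field has finite negative moments of all orders. By Assumption \ref{ass}, $K$ is dominated by the covariance of such a field cut off at scale $h$, plus a constant. The added constant multiplies the mass by an independent lognormal factor, and the cut-off mass is a conditional expectation of the limiting one. We apply Kahane's and Jensen's inequalities to $x\mapsto(x+\epsilon)^{-N}$ and let $\epsilon\to0$. Since $w\ge c^{-1}$, this gives $\E M^{-N}\le c$.
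\end{proof}

\end{document}
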